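# The Price of Not Tracking Users: Learning Transitions from Node Traffic beyond Luce's Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting arrivals and departures at the nodes of a network is much cheaper than following its users. Under Luce's choice axiom these counts are a sufficient statistic. We determine how much they lose under other models. Users choose links by a random-utility rule with known noise and unknown node utilities, and they move independently and stop without memory. The error is the squared $\ell_1$ error of the transition probabilities, summed over the observed choices.

For i.i.d. log-concave noise, on networks with $n$ nodes and out-degree at most $d\le n/2$, the worst-case minimax error is $\Theta(n\,h_d/h_2)$, where $h_d$ is the hazard rate of the noise at its $1-1/d$ quantile. This is $n$ for logit, $n\sqrt{\log d}$ for probit and $nd$ for uniform noise, whereas tracking achieves $O(n)$ on the hard networks. The upper bound needs no assumption on connectivity, on the range of the utilities or on the sample size. For general smooth, nondegenerate noise, one condition number determines the error up to a polynomial in $d$. For arbitrary tie-free noise and small average $\ell_1$ error, the worst-case sample size grows as $n^3$, up to a factor $\log^2 n$, on networks where tracking needs $O(n)$.

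## 1 Introduction

Suppose that a website records how many clicks enter and leave each page, and wants to know how often each link is followed. Maystre and Grossglauser (2017) observed that if users obey Luce's axiom, these counts carry all the information about their preferences. There is then no statistical reason to track anyone.

One might hope that this conclusion depends only on the model having one parameter per node. Probit, nested logit and mixed logit models can also be fitted by matching the traffic. However, observed traffic contains sampling noise, and a fitted model has to absorb that noise somewhere. It does so at the nodes whose users react most strongly to a change in utility, which may be quiet or distant nodes. Under Luce's axiom, the sensitivity of a choice equals its variance, so noise is absorbed in proportion to where it is created. Other models lack this balance.

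We ask when node traffic remains enough, and what it costs when it does not. The noise law is assumed known throughout. Our contributions are as follows.

1. We define a condition number $\kappa$ of a smooth choice model. For three standard kinds of user process, matching the traffic has error $O(\kappa n)$ on every network, for all utilities and all sample sizes. For nested logit, and for mixed logit with Gaussian coefficients, we bound $\kappa$ independently of the out-degree.

2. We find the worst-case minimax error of all estimators based on node traffic. For i.i.d. log-concave noise, it is given by a hazard rate, up to universal constants. For any smooth, nondegenerate law on $d$ alternatives, with known edge offsets allowed, it is $O(n)$ if and only if $\kappa$ is finite.

3. We treat arbitrary tie-free noise. With $T$ choices, the total $\ell_1$ error need never exceed $n^{3/2}\sqrt T$. For large $T$ this is optimal up to a factor $\log n$, on networks where tracking achieves $O(\sqrt{nT})$.

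We also give a message-passing algorithm for the estimator, and show that the prior used in ChoiceRank can raise the error from order $n$ to order $n^2$.

**Organization of the paper.** Section 2 sets up the model and Section 3 discusses earlier work. Section 4 states the statistical results, Section 5 gives the algorithm and Section 6 concludes. All proofs are in the appendices. The letters $c$ and $C$, without subscripts, denote positive universal constants.

## 2 Random-Utility Network Model

Let $G=(V,E)$ be a directed graph on $n$ nodes, with out-neighborhoods $N_i^+$ and in-neighborhoods $N_i^-$. Node $j$ has an unknown utility $\theta^\star_j\in\mathbf R$. A user at node $i$ draws a fresh vector $\varepsilon$ from a known law $\nu_i$ and moves to the node $j\in N_i^+$ that maximizes $\theta^\star_j+\varepsilon_j$.

We always assume that $\nu_i$ has a finite mean and is *tie-free*: no difference $\varepsilon_j-\varepsilon_k$ with $j\ne k$ has an atom. The vector of transition probabilities is then the gradient of a convex function (McFadden, 1981):
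$$
p_i(\theta)=\nabla W_i(\theta),\qquad W_i(\theta)=\mathbf E\max_{j\in N_i^+}(\theta_j+\varepsilon_j).
$$
Independent Gumbel noise gives Luce's model. Known edge weights correspond to shifts of $\nu_i$.

A *user process* decides, from the past alone, where the next choice is made and when observation ends. We call three kinds of process *standard*:

- **U1.** A fixed number of choices is made at each node.
- **U2.** Finitely many independent users start at arbitrary nodes. At each visit a user stops with a probability that depends only on the node, and all walks are almost surely finite.
- **U3.** One user starts from a stationary distribution and makes a fixed number of choices.

The data are the numbers $c_i^-$ and $c_i^+$ of transitions into and out of each node. For an estimate $q$ of the transition probabilities, let
$$
\operatorname{err}(q)=\sum_i c_i^+\,\lVert q_i-p_i(\theta^\star)\rVert_1^2 .
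$$
An error of order $n$ thus means that order $n/\epsilon^2$ choices give a root-mean-square error of $\epsilon$ per choice. For a class $\mathcal C$ of networks with their noise laws, let
$$
R(\mathcal C)=\sup\ \inf_q\ \sup_{\theta^\star}\ \mathbf E\operatorname{err}(q).
$$
The outer supremum is over networks in $\mathcal C$ and standard user processes. The infimum is over estimators that observe only the node traffic.

For comparison, an observer who tracks users can report empirical frequencies. Under U1 their expected error is at most $|E|$, because squared $\ell_1$ distance is at most $\chi^2$-divergence.

## 3 Related Work

Kumar et al. (2015) posed the problem of finding node scores that produce a given steady state. Maystre and Grossglauser (2017) recast its Luce version as likelihood inference, proved that node traffic is sufficient, and introduced ChoiceRank. They evaluate its accuracy by experiment. We study accuracy in theory, for models in which sufficiency fails.

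**Inverting market shares.** Matching aggregate shares is a classical way to fit a choice model (Berry, 1994). Our estimator uses its known convex formulation (Chiong et al., 2016; Berthet et al., 2020). Berry et al. (2004) show, in an asymptotic setting with many products, that the effect of sampling error on the inversion depends on the choice model. Our question is different: we seek the best error that any method can achieve from aggregates on a network.

**Finite-sample theory.** Shah et al. (2016), Vojnovic and Yun (2016) and Yang and Ma (2026) bound the estimation error from individual comparisons. Their bounds depend on the range of the utilities and, for the parameters themselves, on the connectivity of the design.

One step of our proof bounds a log-likelihood ratio by $O(n)$. Such a bound is known for a single multinomial (Agrawal, 2020). For logistic regression with a general design, a logarithm of the sample size is unavoidable (Chardon et al., 2026). Counting traffic vectors would give us the same logarithm, and would leave $R(\mathcal C)$ unbounded.

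**Semi-discrete transport.** Share inversion is an optimal transport problem with a finite target. The upper bound in Theorem 6 follows the stability argument of Bansil and Kitagawa (2020, Theorem 1.3). Inequalities between a Hessian and a variance, like the one that defines $\sigma$ below, are central to Delalande and Mérigot (2023). The lower bound in Theorem 6 embeds in a network the moment-matching construction of Lepski et al. (1999) and Cai and Low (2011).

## 4 Statistical Properties

We first give a general upper bound, then show in two settings that it cannot be improved. We end with noise laws that have no regularity.

### 4.1 Matching the Traffic

Consider the concave function
$$
L(\theta)=\sum_i\big[c_i^-\theta_i-c_i^+W_i(\theta)\big].
$$
Its gradient is $c^--z(\theta)$, where $z(\theta)=\sum_i c_i^+p_i(\theta)$ is the predicted traffic. Under Luce's axiom, $L$ is the log-likelihood up to a constant. In general it is not a likelihood.

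**Definition (Condition number).** A noise law is *smooth* if its function $W$ is twice continuously differentiable. Let $H(u)=\nabla^2W(u)$ be the sensitivity of a choice and $S(u)=\operatorname{diag}p(u)-p(u)p(u)^\top$ its covariance. Let $\sigma$ and $\tau$ be the least numbers such that
$$
S(u)\preceq\sigma H(u),\qquad \operatorname{tr}H(u)\le\tau\qquad\text{for all }u,
$$
and put $\kappa=\sigma\tau$. For a network, $\sigma$ and $\tau$ are the maxima over its nodes.

Luce's model has $S=H$, so $\kappa\le1$.

**Theorem 1.** *Suppose that the noise laws are smooth and $\kappa<\infty$. Along every sequence on which $L$ tends to its supremum, $p_i(\theta)$ tends to the same limit $\hat p_i$ at each node with $c_i^+>0$. For every graph, every $\theta^\star$ and every standard user process,*
$$
\mathbf E\operatorname{err}(\hat p)\le C\kappa n .
$$
*For any other user process with at most $T$ choices, the bound holds with an extra factor $\log(2+\log_2T)$.*

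The utilities need not be identifiable, and $L$ need not have a maximizer. The proof compares the model with the weighted Luce model whose weights are the true probabilities $p_{ij}$. It shows that $\operatorname{err}(\hat p)\le8\kappa\Lambda$, where
$$
\Lambda=\sup_{v\in\mathbf R^n}\sum_i\Big[c_i^-v_i-c_i^+\log\sum_jp_{ij}e^{v_j}\Big].\tag{1}
$$
What remains is a statement about arbitrary Markov chains.

**Proposition 2.** *For all transition probabilities and every standard user process, $\mathbf E\Lambda\le Cn$. For any user process with at most $T$ choices, $\mathbf E\Lambda\le Cn\log(2+\log_2T)$.*

The idea is that the influence of one observation on the fit in (1) is bounded by an effective resistance, and Foster's theorem bounds the sum of these resistances.

### 4.2 The Price Is a Hazard Rate

Let the noise be i.i.d. with a log-concave density $f$ and distribution function $F$. Its hazard rate at the $1-1/d$ quantile is
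$$
h_d=d\,f\big(F^{-1}(1-1/d)\big).
$$

**Theorem 3.** *Let $2\le d\le n/2$, and let $\mathcal C$ consist of the networks with $n$ nodes, out-degrees at most $d$ and this noise. Then*
$$
c\,\frac{h_d}{h_2}\,n\ \le\ R(\mathcal C)\ \le\ C\,\frac{h_d}{h_2}\,n .
$$
*The lower bound holds, under U1 with enough traffic, on a network with at most $n$ edges. On that network, tracking achieves error at most $n$.*

| Noise | $R(\mathcal C)$ |
|---|---|
| Gumbel (Luce), logistic, Laplace, exponential | $\Theta(n)$ |
| Gaussian (probit) | $\Theta(n\sqrt{\log d})$ |
| Uniform | $\Theta(nd)$ |

Even tracking cannot beat order $n$ in the worst case, since a network can contain $\lfloor n/3\rfloor$ unrelated binary choices. Among these laws, node traffic therefore attains that order at all out-degrees exactly when the hazard rate is bounded.

In the hard network, many users choose within pairs of nodes, while others choose among $d$ of these nodes at once. The second group is the more sensitive, and the sampling noise of the first group hides its behavior.

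### 4.3 Correlated and Heavy-Tailed Noise

The condition number is necessary well beyond the log-concave case.

**Theorem 4.** *Let $\nu$ be a smooth law on $\mathbf R^d$, $d\ge2$, that is nondegenerate: $H(u)$ has rank $d-1$ for all $u$. Let $\mathcal C$ consist of the networks on $n\ge2d$ nodes in which each node has either no outgoing links, or $d$ links and noise $\nu$ up to a known shift and labeling. Then*
$$
c\,d^{-5}\kappa(\nu)\,n\ \le\ R(\mathcal C)\ \le\ C\kappa(\nu)\,n .
$$
*In particular, $R(\mathcal C)=\infty$ if $\kappa(\nu)=\infty$, although under U1 tracking always achieves error at most $dn$.*

The inequality $S_{jj}\le\sigma H_{jj}$ says that the log-odds of alternative $j$ grow at rate at least $1/\sigma$ in $u_j$. Hence $\kappa=\infty$ for independent Student noise. The next result covers models in common use.

**Proposition 5.**

*(a) If the $\varepsilon_j$ are independent, with bounded densities that satisfy $F_j(1-F_j)\le sf_j$, then the law is smooth and $\sigma\le2s$. For i.i.d. log-concave noise on at most $d$ alternatives, $\sigma\le 2/h_2$ and $\tau\le h_d$.*

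*(b) A nested or cross-nested logit model with nesting parameters in $[\rho,1]$ has $\sigma\le1$ and $\tau\le1/\rho$.*

*(c) Take a smooth law with $\kappa<\infty$ and add $\xi a$ to the noise. Here $a$ is a fixed vector and $\xi$ is an independent scalar whose law satisfies $F(1-F)\le sf$. Then $\tau$ does not increase, and $\sigma$ increases by at most $s(\max_ja_j-\min_ja_j)$.*

For example, take a mixed logit model with independent Gaussian coefficients of standard deviations $s_l$ on attributes of ranges $r_l$. Then $\kappa\le1+2\sum_ls_lr_l$, whatever the number of alternatives.

### 4.4 Arbitrary Noise

By Theorem 4, the squared error has no bound that is uniform over noise laws and sample sizes. We turn to the total error of the edge flows,
$$
\operatorname{err}_1(q)=\sum_ic_i^+\lVert q_i-p_i(\theta^\star)\rVert_1 .
$$
The laws may now differ between nodes and need not be smooth.

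**Theorem 6.** *For any noise laws and any user process with at most $T\ge1$ choices, there is a $\theta$ with $\lVert c^--z(\theta)\rVert_1\le1/n$, and any such estimate satisfies*
$$
\mathbf E\operatorname{err}_1(p(\theta))\le n^{3/2}\sqrt T .
$$
*Conversely, for every $n\ge12$ there is a network with out-degrees at most two and the following property. For arbitrarily large $T$, there is a process of type U1 with $T$ choices under which every estimator $q$ based on node traffic has*
$$
\sup_{\theta^\star}\mathbf E\operatorname{err}_1(q)\ge c\,\frac{n^{3/2}\sqrt T}{\log n}.
$$

On this network, tracking achieves $\sqrt{2nT}$. As the target error per choice tends to zero, giving up tracking thus multiplies the required sample size by at least $cn^2/\log^2n$. The network collects the sampling noise of many nodes and forces it through one long path, without letting the signs cancel.

## 5 Inference Algorithm

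Let $t_j=\sum_{i\in N_j^-}c_i^+$ be the number of times that node $j$ was offered. Start from $\theta^{(0)}=0$ and repeat two steps.

1. Each node $i$ reads the utilities of its out-neighbors and sends $c_i^+p_{ij}(\theta)$ to each $j\in N_i^+$.
2. Each node $j$ with $t_j>0$ adds up its messages to obtain $z_j$, and sets $\theta_j\leftarrow\theta_j+(c_j^--z_j)/(2\tau t_j)$.

Like ChoiceRank, this is a minorization-maximization scheme. An iteration takes two passes over the edges and one evaluation of each $p_i$.

**Theorem 7.** *Suppose that the noise laws are smooth and $\kappa<\infty$. Then $p_i(\theta^{(k)})\to\hat p_i$ at each node with $c_i^+>0$, and*
$$
\operatorname{err}\big(p(\theta^{(k)})\big)\le16\kappa\Lambda+\frac{8\tau^2}{k}\sum_jt_j(\theta_j^\star)^2 .
$$

**The role of the prior.** ChoiceRank uses a Gamma prior to ensure that a maximizer exists. Theorem 1 shows that the transition probabilities need no prior. In fact, the prior can be costly.

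**Proposition 8.** *For all large $n$, there are a Luce model on $n$ nodes and a process of type U1 on which the ChoiceRank estimate with the $\mathrm{Gamma}(2,1)$ prior has expected error at least $cn^2$.*

## 6 Conclusion

Node traffic can give optimal accuracy without being a sufficient statistic. What matters is the balance between the variance and the sensitivity of a choice, which $\kappa$ measures. For i.i.d. log-concave noise, this gives the worst-case cost of not tracking users up to universal constants.

These results have limits. The noise law must be known, our constants are large, and the lower bounds of Section 4 are proved in the limit of heavy traffic. The factor $d^5$ in Theorem 4 and the factor $\log n$ in Theorem 6 remain open.

## A Fluctuations of Node Traffic

We prove Proposition 2, first for Poisson counts and then for walks.

### A.1 Poisson Counts

**Lemma 9.** *Take a bipartite graph with $N$ vertices, called rows and columns. For its edges $\alpha=(i,j)$, let $X_\alpha$ be independent Poisson variables with means $\mu_\alpha>0$. Let $\mathcal X$ be the linear space of arrays of the form $x_{ij}=v_j-u_i$, and put*
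$$
\Lambda_{\mathrm P}=\sup_{x\in\mathcal X}\sum_\alpha\big[X_\alpha x_\alpha-\mu_\alpha(e^{x_\alpha}-1)\big].
$$
*Then $\mathbf E e^{a\Lambda_{\mathrm P}}\le e^{CN}$ for $a=1/100$.*

*Proof.* For an array $y$, write $y(A)=\sum_{\alpha\in A}y_\alpha$, and let $|y|$ be its total. For $x\in\mathcal X$, both $\langle y,x\rangle$ and $|y|$ depend only on the *margins* of $y$, that is, its row and column sums. Summing over the distinct margins of nonnegative integer arrays gives, for $b>0$,
$$
\sum_{\text{margins}}e^{-b|y|}\le(1-e^{-b/2})^{-N}.\tag{2}
$$

**Step 1: two counting bounds.** For $0<b\le1$, let
$$
P_b(x)=\sum_\alpha\mu_\alpha\big(e^{(x_\alpha-b/2)_+}-1\big),\qquad
U_b=\sup_{x\in\mathcal X}\Big[\sum_\alpha X_\alpha(x_\alpha-b)_+-P_b(x)\Big].
$$
Let $A_x=\{\alpha:x_\alpha\le-10\}$ and $Z=\sup_{x\in\mathcal X}[\mu(A_x)-3X(A_x)]$. We claim that
$$
\mathbf Ee^{U_b}\le(5/b)^N,\qquad \mathbf Ee^{Z/3}\le17^N.\tag{3}
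$$

For the first bound, write
$$
U_b=\max_{0\le y\le X}\ \sup_{x\in\mathcal X}\big[\langle y,x\rangle-b|y|-P_b(x)\big],
$$
with $y$ an integer array. The inner supremum is finite and depends only on the margins $s$ of $y$. Fix a deterministic point $x^s$ that attains it within $\delta>0$.

For fixed $x$, the variable $M(x)=\exp\big(\sum_\alpha X_\alpha(x_\alpha-b/2)_+-P_b(x)\big)$ has mean one. If $y\le X$, the bracket at $x^s$ is at most $\log M(x^s)-b|y|/2$. Hence $e^{U_b-\delta}\le\sum_se^{-b|y|/2}M(x^s)$. Take expectations, apply (2), use $1-e^{-b/4}\ge b/5$, and let $\delta\to0$.

For the second bound we use double sampling. Let $X'$ be an independent copy of $X$. By Jensen's inequality,
$$
\mathbf Ee^{Z/3}\le\mathbf E\sup_x\exp\big(X'(A_x)/3-X(A_x)\big).
$$
Condition on $X+X'$, and let $y$ be its restriction to $A_x$. Among arrays between $0$ and $X+X'$, the array $y$ minimizes $\sum_\alpha y_\alpha(x_\alpha+10)$, and it is the only minimizer with total $|y|$. So distinct restrictions have distinct margins.

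Each point belongs to $X$ or to $X'$ by a fair coin toss. A fixed restriction $y$ therefore contributes $\big((e^{1/3}+e^{-1})/2\big)^{|y|}\le e^{-|y|/8}$ in expectation. Now (2) proves the claim.

**Step 2: a regularized fit.** Fix $0<\eta<1$. Let $\Lambda_\eta\ge0$ be the supremum in the lemma with $X$ replaced by $Y=\eta X+(1-\eta)\mu$. By Fatou's lemma as $\eta\to1$, it suffices to bound $\mathbf Ee^{a\Lambda_\eta}$ uniformly in $\eta$. We have
$$
\Lambda_\eta\le\sum_\alpha\big[X_\alpha\log(X_\alpha/\mu_\alpha)-X_\alpha+\mu_\alpha\big].
$$
The right side has exponential moments of every order below one, so the expectations below are finite.

Since $Y>0$, the supremum is attained at a unique $x\in\mathcal X$, and $\mu e^x$ has the same margins as $Y$. Consequently,
$$
\Lambda_\eta=\sum_\alpha\mu_\alpha\psi(x_\alpha),\qquad\psi(t)=te^t-e^t+1\ge\tfrac14\min(t^2,1).\tag{4}
$$
Also $0\le\Lambda_\eta\le\eta\sum_\alpha[X_\alpha x_\alpha-\mu_\alpha(e^{x_\alpha}-1)]$, so the last sum is at least $\Lambda_\eta$.

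Let $\chi(t)$ be $t$ clipped to $[-1,1]$, and let $A=A_x$. For all real $t$,
$$
t\le\chi(t)+(t-1)_+-9\cdot\mathbf 1\{t\le-10\},\qquad e^t-1-\chi(t)\ge e^{(t-1/2)_+}-1 .
$$
Together with $9X(A)\ge3\mu(A)-3Z$, these inequalities give
$$
\Lambda_\eta\le\sum_\alpha(X_\alpha-\mu_\alpha)\chi(x_\alpha)+U_1+3Z-3\mu(A).\tag{5}
$$

**Step 3: adding one observation.** Let $x^\alpha$ and $\Lambda_\eta^\alpha$ be the maximizer and the maximum after $X_\alpha$ is increased by one. Let $R_\alpha$ be the effective resistance between the endpoints of $\alpha$ for the conductances $\mu_\beta e^{x_\beta}$. Put $D=x^\alpha-x\in\mathcal X$.

The array $\mu e^x(e^D-1)$ has the margins of a mass $\eta$ placed at $\alpha$. It is therefore the electrical flow of strength $\eta$ between the endpoints of $\alpha$, with voltage drops $D_\beta$, for the conductances
$$
\mu_\beta e^{x_\beta}(e^{D_\beta}-1)/D_\beta .
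$$
The ratio is read as one when $D_\beta=0$. Thus $D_\alpha>0$, and $|D_\beta|\le D_\alpha$ by the maximum principle.

The new conductances are at least $(1-e^{-D_\alpha})/D_\alpha$ times the old ones. Rayleigh's monotonicity law then gives $1-e^{-D_\alpha}\le R_\alpha$. It follows that
$$
0\le\chi(x^\alpha_\alpha)-\chi(x_\alpha)\le\min(D_\alpha,2)\le\min(3R_\alpha,2).
$$
Foster's theorem states that conductance times effective resistance, summed over the edges, equals the number of vertices minus the number of components (see Lyons and Peres, 2016). Outside $A$ we have $\mu_\alpha\le e^{10}\mu_\alpha e^{x_\alpha}$. Hence
$$
\sum_\alpha\mu_\alpha\big[\chi(x_\alpha^\alpha)-\chi(x_\alpha)\big]\le3e^{10}N+2\mu(A).\tag{6}
$$

**Step 4: exponential tilting.** Let $\mathbf E_Q$ denote expectation under the law with density proportional to $e^{a\Lambda_\eta}$. Fix $\alpha$, and abbreviate $w=e^{a\Lambda_\eta}$, $w'=e^{a\Lambda^\alpha_\eta}$, $\chi=\chi(x_\alpha)$ and $\chi'=\chi(x_\alpha^\alpha)$. The Poisson identity $\mathbf E[X_\alpha g(X)]=\mu_\alpha\mathbf Eg(X+\mathbf 1_\alpha)$ gives
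$$
\mathbf E[(X_\alpha-\mu_\alpha)\chi w]=\mu_\alpha\mathbf E[\chi'w'-\chi w].
$$
Evaluating each objective at the other's maximizer shows that $\eta x_\alpha\le\Lambda^\alpha_\eta-\Lambda_\eta\le\eta x^\alpha_\alpha$. So $w'>w$ forces $x_\alpha^\alpha>0$, and $w'<w$ forces $x_\alpha<0$. Therefore
$$
\begin{aligned}
\chi'w'-\chi w&=(\chi'-\chi)\min(w,w')+\chi'(w'-w)_+-\chi(w-w')_+\\
&\le(\chi'-\chi)w+a\chi'(x_\alpha^\alpha)_+w'+\big[10a\min(x_\alpha^2,1)+\mathbf 1\{\alpha\in A\}\big]w .
\end{aligned}
$$
Apply the Poisson identity backwards to the middle term, sum over $\alpha$, and use (4) and (6). This yields
$$
\mathbf E_Q\sum_\alpha(X_\alpha-\mu_\alpha)\chi(x_\alpha)\le CN+\mathbf E_Q\Big[3\mu(A)+40a\Lambda_\eta+a\sum_\alpha X_\alpha\chi(x_\alpha)(x_\alpha)_+\Big].
$$
For all real $t$,
$$
\chi(t)t_+\le2\int_0^1(t-b)_+\,db,\qquad\int_0^1\big(e^{(t-b/2)_+}-1\big)\,db\le2\psi(t).
$$
So the last sum is at most $2\int_0^1U_b\,db+4\Lambda_\eta$. When we substitute into (5), the terms $\mu(A)$ cancel:
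$$
\mathbf E_Q\Lambda_\eta\le CN+44a\,\mathbf E_Q\Lambda_\eta+\mathbf E_Q\Big[U_1+3Z+2a\int_0^1U_b\,db\Big].
$$

The relative entropy of $Q$ is $K=a\mathbf E_Q\Lambda_\eta-\log\mathbf Ee^{a\Lambda_\eta}$, and $0\le K\le a\mathbf E_Q\Lambda_\eta$. For any $g$ we have $\mathbf E_Qg\le K+\log\mathbf Ee^g$. By (3), the last expectation above is at most $11K+CN$. Thus
$$
\mathbf E_Q\Lambda_\eta\le CN+55a\,\mathbf E_Q\Lambda_\eta .
$$
Since $55a<1$, we conclude that $\log\mathbf Ee^{a\Lambda_\eta}\le a\mathbf E_Q\Lambda_\eta\le CN$. ∎

### A.2 From Poisson Counts to Walks

Give each node $i$ an independent stack of i.i.d. draws from $p_i$, and let the choices at $i$ read this stack in order. Let $r_i(k)$ be the empirical distribution of its first $k$ entries. Put
$$
\ell_i(v,r)=\langle r,v\rangle-\log\langle p_i,e^v\rangle,\qquad\Lambda(\mathbf k)=\sup_v\sum_ik_i\,\ell_i(v,r_i(k_i)).
$$
Then $\Lambda=\Lambda(c^+)$.

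Fix a vector $\mathbf m$ whose entries are zero or powers of two, and ignore the rows with $m_i=0$. Let $B$ be the box $m_i\le k_i<2m_i$. For integers $K_i\in[m_i/2,m_i]$, define the convex function
$$
\Phi(r)=\sup_v\sum_iK_i\,\ell_i(v,r_i)_+=\max_{I\subseteq V}\ \sup_v\sum_{i\in I}K_i\,\ell_i(v,r_i).
$$
On $B$ we have $\Lambda(\mathbf k)\le4\Phi(r(\mathbf k))$.

Each sequence $r_i(\cdot)$ is a reverse martingale. As in Cairoli's (1970) inequality, apply Doob's $L^2$ inequality to one stack at a time, conditionally on the others. The maximum of $e^{a\Phi/2}$ over the other indices is convex in the remaining argument, so
$$
\mathbf E\max_{\mathbf k\in B}e^{a\Lambda(\mathbf k)/4}\le4^n\,\mathbf Ee^{a\Phi(r(\mathbf K))}.
$$

Now let the $K_i$ be independent Poisson variables with means $m_i$. Each lies in $[m_i/2,m_i]$ with probability at least a universal constant. The variables $X_{ij}=K_ir_{ij}(K_i)$ are independent Poisson with means $m_ip_{ij}$.

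Taking $u_i=\log\langle p_i,e^v\rangle$ shows that the term of $\Phi$ indexed by $I$ is at most $\Lambda_{\mathrm P}$ for the rows in $I$. Average over $\mathbf K$, sum over the $2^n$ sets $I$, and apply Lemma 9:
$$
\mathbf E\max_{\mathbf k\in B}e^{a\Lambda(\mathbf k)/4}\le e^{Cn}.
$$

Finally, let $\mathbf m$ be the random vector obtained by rounding each nonzero $c_i^+$ down to a power of two, and let $\pi$ be its law. Summing the last bound against $\pi$ gives $\mathbf E[\pi(\mathbf m)e^{a\Lambda/4}]\le e^{Cn}$. By Jensen's inequality and the subadditivity of Shannon entropy,
$$
\mathbf E\Lambda\le C\Big(n+\sum_i\operatorname{Ent}(m_i)\Big).\tag{7}
$$
With at most $T$ choices, $m_i$ takes at most $2+\log_2T$ values. This proves the second claim of Proposition 2.

### A.3 Standard User Processes

It remains to show that $\operatorname{Ent}(m_i)\le C$. Under U1 the entropy is zero. In the other cases we find a number $\zeta>0$ such that
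$$
\mathbf Ec_i^+\le2\zeta,\qquad\mathbf E\big[(\zeta/c_i^+)^{1/2};\,c_i^+>0\big]\le4.\tag{8}
$$
These bounds give $\mathbf E[\,|\log(m_i/\zeta)|;\,m_i>0]\le C$. Comparing the law of $\log_2m_i$ with a two-sided geometric law centered near $\log_2\zeta$ then bounds the entropy.

We use one elementary fact twice: if $\mathbf P(Y\le y)\le y/g$ for all $y>0$, then $\mathbf E(g/Y)^{1/2}\le2$.

*Case U2.* Let $M$ be the number of users who make a choice at $i$. It is a sum of independent Bernoulli variables, with mean $b$, and we may assume $b>0$. Given $M$, the count $c_i^+$ is a sum of $M$ i.i.d. geometric variables on $\{1,2,\dots\}$, with some mean $g$. Take $\zeta=gb$. By the elementary fact and Jensen's inequality, the second expectation in (8) is at most
$$
2\,\mathbf E\big[(b/M)^{1/2};M\ge1\big]\le2\Big(\mathbf E\frac{2b}{M+1}\Big)^{1/2}\le2\sqrt2 .
$$
The last step uses $\mathbf E\frac1{M+1}=\int_0^1\mathbf Et^M\,dt\le\int_0^1e^{-b(1-t)}\,dt\le1/b$.

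*Case U3.* Let $T$ be the number of choices, let $\rho$ be the return time to $i$, and put $\zeta(t)=t/\mathbf E\min(\rho,t)$. For a walk started at $i$, let $N(t)$ count its visits to $i$ at times $0,\dots,t-1$. Truncate the return times at $t$. Wald's identity gives $\mathbf EN(t)\le2\zeta(t)$, and Markov's inequality gives $\mathbf P(N(t)\le y)\le y/\zeta(t)$.

Take $\zeta=\zeta(T)$, and note that $\zeta\le(T/t)\zeta(t)$ for $t\le T$. By stationarity, the probability $\pi_s$ that the first visit to $i$ occurs at time $s$ is nonincreasing in $s$. By Chebyshev's sum inequality, the second expectation in (8) is at most
$$
2\sum_{s<T}\pi_s\Big(\frac T{T-s}\Big)^{1/2}\le\frac2T\sum_{t=1}^T\Big(\frac Tt\Big)^{1/2}\le4 .
$$
With (7), this proves Proposition 2. ∎

## B Upper Bounds

### B.1 Proof of Theorem 1

We first show that each function $W=W_i$ satisfies
$$
W(\theta+v)-W(\theta)\ge\sigma\log\big\langle p(\theta),e^{v/\sigma}\big\rangle.\tag{9}
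$$
For $t\in[0,1]$ define, coordinatewise, $b(t)=1+t(e^{v/\sigma}-1)$ and $y=b'/b$. Let $g(t)=\exp\big(W(\theta+\sigma\log b(t))/\sigma\big)$. Differentiating twice gives
$$
g''=g\cdot y^\top(\sigma H-S)\,y\ge0 .
$$
So $g(1)\ge g(0)+g'(0)$, which is (9).

Write $\Delta(\theta)=\sup L-L(\theta)$. Comparing (9) with (1) gives
$$
\Delta(\theta^\star)\le\sigma\Lambda .\tag{10}
$$

The matrix $H$ is symmetric, with nonpositive off-diagonal entries and zero row sums. It is thus a graph Laplacian, and $v^\top Hv\le2\tau\lVert v\rVert_\infty^2$. Hence
$$
W(\theta+v)\le W(\theta)+\langle p(\theta),v\rangle+\tau\lVert v\rVert_\infty^2,\tag{11}
$$
where the norm is over the coordinates in $N_i^+$. Bound the left side from below by the tangent at a point $u$, and optimize over $v$:
$$
W(\theta)-W(u)-\langle p(u),\theta-u\rangle\ge\frac{\lVert p(\theta)-p(u)\rVert_1^2}{4\tau}.
$$
Apply this to $\theta$ and $\theta'$, with $u$ their midpoint. Adding the two inequalities and summing over nodes gives
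$$
\sum_ic_i^+\lVert p_i(\theta)-p_i(\theta')\rVert_1^2\le8\tau\big[2L(u)-L(\theta)-L(\theta')\big]\le8\tau\big[\Delta(\theta)+\Delta(\theta')\big].\tag{12}
$$
So the probabilities form a Cauchy sequence along any maximizing sequence, and the limit does not depend on the sequence. Taking $\theta'=\theta^\star$ and using (10) gives $\operatorname{err}(\hat p)\le8\kappa\Lambda$. Proposition 2 completes the proof. ∎

### B.2 Proof of Proposition 5

(a) Let $M_j=\max_{k\ne j}(u_k+\varepsilon_k)$, and let $k_j$ attain this maximum. For $k\ne j$,
$$
-H_{jk}=\mathbf E\big[f_j(M_j-u_j);\,k_j=k\big]=\int f_j(t-u_j)f_k(t-u_k)\prod_{l\ne j,k}F_l(t-u_l)\,dt .
$$
This is continuous in $u$, so the law is smooth. Let $J$ be the chosen alternative. Given the noise of the other alternatives, $J$ is either $j$ or $k_j$. The Efron–Stein inequality gives
$$
v^\top Sv=\operatorname{Var}v_J\le\sum_j\mathbf E\Big[(v_j-v_{k_j})^2\,\big(F_j(1-F_j)\big)(M_j-u_j)\Big]\le2s\,v^\top Hv .
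$$

For a log-concave density, the function $I(y)=f(F^{-1}(1-y))$ is concave on $(0,1)$ (Bobkov, 1996). Set $I(0)=I(1)=0$. Concavity gives $I(y)\ge h_2\min(y,1-y)$, so we may take $s=1/h_2$. It also shows that $h_d=dI(1/d)$ is nondecreasing in $d$. By Jensen's inequality,
$$
H_{jj}=\mathbf E\,I\big(1-F(M_j-u_j)\big)\le I(p_j),\qquad\operatorname{tr}H\le\sum_jI(p_j)\le h_d .
$$
With Theorem 1, this also proves the upper bound in Theorem 3.

(b) Up to a constant, $W(u)=\log\sum_g\big(\sum_j(a_{gj}e^{u_j})^{1/\rho_g}\big)^{\rho_g}$, where $g$ ranges over the nests and $a_{gj}\ge0$. Let $q_g$ be the choice distribution within nest $g$, and let $S_g$ be its covariance matrix. Averaging over the chosen nest,
$$
S=\mathbf E\,S_g+\operatorname{Cov}q_g,\qquad H=\mathbf E\,[S_g/\rho_g]+\operatorname{Cov}q_g .
$$
Hence $S\preceq H\preceq S/\rho$, and $\operatorname{tr}S\le1$.

(c) Let $p_t$, $S_t$ and $H_t$ refer to the original law at $u+ta$. The new law has $H=\mathbf EH_\xi$ and $S=\mathbf ES_\xi+\operatorname{Cov}p_\xi$. Put $r=\max_ja_j-\min_ja_j$.

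The function $a^\top H_ta$ is the derivative of $\langle a,p_t\rangle$, so its integral over $\mathbf R$ is at most $r$. By the Cauchy–Schwarz inequality, for $x<y$,
$$
\langle v,p_y-p_x\rangle^2\le r\int_x^yv^\top H_tv\,dt .
$$
Integrating over two independent copies of $\xi$ gives
$$
\operatorname{Var}\langle v,p_\xi\rangle\le r\int v^\top H_tv\;F(t)(1-F(t))\,dt\le rs\,v^\top Hv .\qquad∎
$$

### B.3 Proof of the Upper Bound in Theorem 6

Let $r_i$ be the empirical distribution of the choices at $i$. Then $W_i(\theta)\ge\sum_jr_{ij}(\theta_j+\mathbf E\varepsilon_j)$, so $L$ is bounded above. As $L$ is differentiable, its gradient takes arbitrarily small values. The required $\theta$ therefore exists.

Order the nodes by $v=\theta-\theta^\star$, and let $V_l$ consist of the $l$ highest. Use the same noise under both parameters. A user whose choice changes moves to a node with strictly larger $v$, and so enters at least one of $V_1,\dots,V_{n-1}$ and leaves none. Hence
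$$
\operatorname{err}_1(p(\theta))\le2\sum_{l<n}\ \sum_{j\in V_l}\big(z_j(\theta)-z_j(\theta^\star)\big)\le(n-1)\lVert z(\theta)-z(\theta^\star)\rVert_1 .
$$
The vector $c^--z(\theta^\star)$ is a sum of at most $T$ martingale differences, each of mean squared norm at most one. Its expected $\ell_1$ norm is thus at most $\sqrt{nT}$. The expected error is at most $(n-1)(\sqrt{nT}+1/n)\le n^{3/2}\sqrt T$. ∎

### B.4 Proof of Theorem 7

Put $\lVert v\rVert^2=\tau\sum_jt_jv_j^2$. By (11),
$$
L(\theta+v)\ge L(\theta)+\langle\nabla L(\theta),v\rangle-\lVert v\rVert^2,
$$
and the update maximizes the right side. So $L$ does not decrease. Combining this bound with concavity gives, for every $u$,
$$
L(\theta^{(k+1)})\ge L(u)-\lVert u-\theta^{(k)}\rVert^2+\lVert u-\theta^{(k+1)}\rVert^2 .
$$
Summing yields $L(\theta^{(k)})\ge L(u)-\lVert u\rVert^2/k$, so the iterates form a maximizing sequence. Take $u=\theta^\star$ and apply (10) and (12). ∎

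## C Lower Bounds

In all our constructions, users start at *sources*, make one choice and stop at *sinks*. Such a process is of both types U1 and U2. Unused nodes are left isolated.

### C.1 A Gaussian Limit

**Lemma 10.** *Let source $i$ have $\lceil kw_i\rceil$ users, with $w_i>0$, and let $\theta^\star=\delta/\sqrt k$. Suppose that $p_i(0)$ is positive on $N_i^+$ and that $\sqrt k\,(p_i(\delta/\sqrt k)-p_i(0))\to g_i(\delta)$. Let $Y$ be the sum of independent vectors $Y_i\sim\mathcal N(w_ig_i(\delta),w_iS_i(0))$. For any two priors on $\delta$, the total variation distance between the two laws of the traffic tends, as $k\to\infty$, to that between the two laws of $Y$.*

*Proof.* The edge counts lie in a coset of a lattice, and the traffic is their image under an integer linear map. The image lattice is free. We can therefore choose lattice coordinates in which the traffic is equivalent to a subset of the coordinates.

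Center the counts at their mean for $\delta=0$, spread each lattice point uniformly over its coordinate cell, and rescale by $\sqrt k$. By the local limit theorem for multinomials and Scheffé's lemma, the resulting density converges in $L^1$ to the joint density of the $Y_i$. Marginals and mixtures inherit this convergence. ∎

Two Gaussians with the same covariance and at Mahalanobis distance at most one are at total variation distance below $0.4$. At such a limiting distance, any test between two equally likely hypotheses errs with probability at least $1/4$ for large $k$.

### C.2 Proof of the Lower Bound in Theorem 3

A *block* has $d$ sinks, one hub that links to all of them, and $r=\lfloor d/2\rfloor$ further sources. Source $l$ links to sinks $2l-1$ and $2l$. A block has at most $2d$ nodes and $2d$ edges, and we take $\lfloor n/(2d)\rfloor$ disjoint blocks. Let $v_l=e_{2l-1}-e_{2l}$ be the difference of the two coordinate vectors.

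At $\theta=0$, source $l$ has covariance $v_lv_l^\top/4$ and Hessian $(a/2)\,v_lv_l^\top$, where
$$
a=2\int f^2=2\int_0^1I(y)\,dy\le h_2 .
$$
By symmetry, the Hessian of the hub is $b$ times the projection onto $\mathbf 1^\perp$. Here $b\ge H_{jj}=\mathbf EI(U)$, where $U$ is the minimum of $d-1$ uniform variables. The interval $[1/(2d),1/d]$ contains $U$ with probability at least $1/(2e)$, and $I\ge I(1/d)/2$ on it. Thus $b\ge h_d/(4ed)$.

Give each pair source weight $1$ and the hub weight $a/b$. Let $\delta=\sum_l\omega_lv_l/(8a)$, with independent uniform signs $\omega_l$ in all blocks. The mean of $Y$ is then $\sum_l\omega_lv_l/4$. Flipping one sign moves this mean by $v_l/2$, which is one standard deviation of the noise of source $l$ alone. So for large $k$, any guess of $\omega_l$ is wrong with probability at least $1/4$.

The hub's probabilities for sinks $2l-1$ and $2l$ differ by $(1+o(1))\,\omega_lb/(4a\sqrt k)$. Given an estimator, guess $\omega_l$ by the sign of its estimate of this difference. Each wrong guess adds at least the size of the difference to the $\ell_1$ error at the hub. The expected $\ell_1$ error there is thus at least $c\,rb/(a\sqrt k)$. By Jensen's inequality, each block contributes at least
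$$
\frac{ka}b\cdot\frac{c\,r^2b^2}{a^2k}=\frac{c\,r^2b}a\ge c'd\,\frac{h_d}{h_2}
$$
to the expected error, with $c'>0$ universal. Summing over the blocks completes the proof. ∎

### C.3 Proof of Theorem 4

Shifts and labelings do not change $\sigma$ or $\tau$, so the upper bound is Theorem 1.

For the lower bound, fix $x,y\in\mathbf R^d$. Let $\sigma(x)$ be the least number with $S(x)\preceq\sigma(x)H(x)$. It is at most the trace of $H(x)^{-1}S(x)$ on $\mathbf 1^\perp$. So $H(x)$ has a unit eigenvector $v\perp\mathbf 1$, with eigenvalue $a>0$, such that $s=v^\top S(x)v$ satisfies $s/a\ge\sigma(x)/d$.

A block has $d$ sinks and $d$ sources, each linking to all the sinks. The first source has weight $1$ and noise shifted by $x$. The other $d-1$ have noise shifted by $y$.

The Laplacian $H(y)$ has an edge of weight at least $b=\operatorname{tr}H(y)/d^2$. Label the links of these $d-1$ sources so that their copies of this edge form a star on the sinks. Call their Hessians $H_2,\dots,H_d$. The sum $\bar H$ of these Hessians has all eigenvalues at least $b$ on $\mathbf 1^\perp$. Give each of these sources weight $w=a/b$.

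Let $\delta\perp\mathbf 1$ solve
$$
(H(x)+w\bar H)\,\delta=\frac{S(x)v}{2\sqrt s}.
$$
Under $\delta$ and $-\delta$, the means of $Y$ differ by $S(x)v/\sqrt s$. This vector has Mahalanobis length one for the noise of the first source alone. On the other hand,
$$
\frac{\sqrt s}2=a\,v^\top\delta+w\,v^\top\bar H\delta\le a\lVert\delta\rVert_2+w\lVert\bar H\delta\rVert_2\le2w\lVert\bar H\delta\rVert_2 .
$$
Measured in the squared norm that defines $\operatorname{err}$, the two hypotheses are therefore separated in the limit by at least
$$
4w\sum_{l=2}^d\lVert H_l\delta\rVert_1^2\ \ge\ \frac{4w}d\lVert\bar H\delta\rVert_2^2\ \ge\ \frac{s}{4wd}\ \ge\ \frac{\sigma(x)\operatorname{tr}H(y)}{4d^4}.
$$

Choose the sign of $\delta$ independently in each of $\lfloor n/(2d)\rfloor$ blocks. In each block, the hypothesis nearest to the estimate is wrong with probability at least $1/4$. The error is then at least a quarter of the separation. Hence $R(\mathcal C)\ge c\,d^{-5}n\,\sigma(x)\operatorname{tr}H(y)$. Take the supremum over $x$ and $y$. ∎

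### C.4 Proof of the Lower Bound in Theorem 6

We use the following result (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). For every even $D\ge2$, there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $D$ and whose means of $|y|$ differ by at least $c/D$.

**The network.** At a source with two links, the probability of the first link can be any continuous distribution function, with bounded support, of the utility difference. We specify it only near zero.

Let $r=\lfloor(n-2)/5\rfloor$. The sinks are $a_0,\dots,a_r$ and $b_1,\dots,b_r$. With $M$ a large number and $t_-=\max(-t,0)$, the sources are as follows, for $l=1,\dots,r$.

| Links | Probability of the first link | Users |
|---|---|---|
| $a_l,\ a_{l-1}$ | $\frac12+M(\theta_{a_l}-\theta_{a_{l-1}})$ | $k$ |
| $b_l,\ a_0$ | $\frac12+(\theta_{b_l}-\theta_{a_0})_+$ | $k$ |
| $b_l,\ a_r$ | $\frac12-(\theta_{b_l}-\theta_{a_r})_-$ | $k$ |
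| $a_r,\ a_0$ (one source) | $\frac12$ | $100rk$ |

Thus $T=103rk$. Set $\theta^\star_{b_l}=y_l/\sqrt k$ and $\theta^\star_{a_l}=l\phi/(M\sqrt k)$. Under hypothesis $h\in\{0,1\}$, draw the $y_l$ independently from $\pi_h$, and let
$$
\phi=\phi_h=-r\int y_+\,d\pi_h(y).
$$
Take $D$ even and of order $\log r$, so that $|\phi_0-\phi_1|\ge cr/\log r$.

**The traffic.** In the limit of Lemma 10, the centered counts on the first links of the four kinds of source are
$$
P_l=\phi+\xi_l,\qquad X_l=(y_l)_++\xi_l',\qquad X_l'=-(y_l-r\phi/M)_-+\xi_l'',\qquad N\sim\mathcal N(0,25r).
$$
All noise terms are independent, and those written with $\xi$ are $\mathcal N(0,1/4)$. For large $M$, deleting the term $r\phi/M$ changes each of the two laws by at most $0.05$ in total variation. We fix such an $M$ and delete the term.

The traffic is equivalent to the variables
$$
X_l+X_l'=y_l+\xi_l'+\xi_l'',\qquad P_l-P_{l+1}=\xi_l-\xi_{l+1}\quad(l<r),\qquad N+\Big(P_1+\sum_lX_l\Big).
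$$
The term in parentheses has mean zero and variance at most $r$ under both hypotheses. Since $N$ is independent of everything else, deleting this term changes each joint law by at most $0.1$.

After this deletion, the hypotheses differ only in the $r$ independent variables $y_l+\xi_l'+\xi_l''$. Expand their densities in Hermite polynomials relative to $\mathcal N(0,1/2)$. The terms of degree at most $D$ agree, so the total variation distance for one variable is at most $(\sum_{j>D}2^j/j!)^{1/2}$. This is at most $0.1/r$ when $D$ is a large enough multiple of $\log r$. Altogether, the two limiting laws of the traffic are at distance at most $0.4$.

**The error.** At each of the $r$ sources of the first kind, the choice probabilities under the two hypotheses differ by $|\phi_0-\phi_1|/\sqrt k$. These sources alone separate the hypotheses in $\operatorname{err}_1$ by
$$
2r\sqrt k\,|\phi_0-\phi_1|\ \ge\ c\,n^{3/2}\sqrt T/\log n .
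$$
For large $k$, any estimator incurs half of this separation with probability at least $1/4$. ∎

### C.5 Proof of Proposition 8

Take $r=\lfloor n/2\rfloor$ sinks with strengths $\lambda_j^\star=3^{-j}$. For $l<r$, source $l$ has $k=24r$ users and links to sinks $l$ and $l+1$. The second link has probability $1/4$. Let $y_l$ be its observed frequency and $q_l$ its ChoiceRank estimate.

The estimated strengths $\lambda$ satisfy the stationarity equations $c_j^-+1=z_j+\lambda_j$. Summing these over all sinks gives $\sum_j\lambda_j=r$. Summing them over $j>l$ gives
$$
k(q_l-y_l)=r-l-\sum_{j>l}\lambda_j .
$$
By Hoeffding's inequality, with probability tending to one, $|y_l-1/4|\le1/200$ for every $l$. Then $q_l\le y_l+1/24\le1/3$, so $\lambda_{l+1}\le\lambda_l/2$ and $\sum_{j>l}\lambda_j\le2^{-l}r$.

For $2\le l\le r/2$, it follows that $q_l-y_l\ge1/96$, and hence $q_l-1/4\ge1/200$. The error is therefore at least a constant times $rk$, which is of order $n^2$. ∎
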